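\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{On competitive independence testing for categorical data: A reweighted distance covariance attains the optimal exponent $d/2$ for $d\geq 4$ variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test of mutual independence for $d$ nominal variables should ignore the names of the categories, but it may otherwise be tailored to a particular alternative. We ask how many observations a single test needs in order to detect every table that some tailored test detects with $n$ observations. For each fixed $d\geq 4$, we show that the answer is $n^{d/2}$ up to logarithmic factors. No assumption is made on the numbers of categories, the marginal probabilities or the form of the dependence. The rate is attained by distance covariance statistics computed on reweighted and partially collapsed tables. The same answer holds for each fixed $d\geq 2$ if the tailored tests must keep their power when a small fixed fraction of the sample is corrupted. We also show that the smallest unweighted squared distance covariance of a detectable table is $n^{-(d+2)}$, up to logarithmic factors.
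\end{abstract}

\section{Introduction}
Cross-classifying several nominal variables, such as diagnoses, occupations or haplotypes, quickly produces a table with far more cells than observations. Many independence tests are available for such tables, and their ranking changes from one alternative to another. It is natural to ask whether one test can keep up with all the others, and at what cost in sample size. We first recall the distance covariance approach and then make this question precise.

For two variables with joint probabilities $\pi_{ij}$, the squared distance covariance \cite{SRB} under the discrete metric is $\sum_{i,j}(\pi_{ij}-\pi_{i+}\pi_{+j})^2$. It underlies the permutation tests in \cite{Zhang2019,BKS,BS}. Zhang \cite{Zhang2024} proved that this functional is B-robust for any number of categories, and found in simulations that it screens sparse tables better than Pearson's Chi-squared statistic. For $d$ variables, let $\pi$ be a distribution on $\mathbb{N}^d$, let $\pi^0$ be the product of its marginals, and let $\pi_U$ be the joint distribution of the variables in $U\subset\{1,\dots,d\}$. In the spirit of \cite{Pfister,CZ}, we put
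\begin{equation*}
\Delta(\pi)=\sum_{|U|\geq 2}\|\pi_U-\pi^0_U\|_2^2 ,
\end{equation*}
which is the functional above when $d=2$. The null hypothesis is $H_0:\pi=\pi^0$.

A test is a function $\varphi$ of an i.i.d. sample, with values in $[0,1]$. We call it \emph{valid} if $E\varphi\leq 0.1$ under every product distribution. We call it \emph{label-invariant} if it is unchanged when the categories of each variable are renamed by a bijection. The Chi-squared, likelihood ratio and distance covariance permutation tests are all label-invariant. Define
\begin{equation*}
\D_n=\{\pi:\ \text{some valid label-invariant test with $n$ observations has power at least $0.9$ at $\pi$}\}.
\end{equation*}
The test in this definition may be designed with full knowledge of $\pi$. Let $N_d(n)$ be the smallest sample size at which \emph{one} valid test has power at least $0.9$ at every $\pi\in\D_n$.

This competitive criterion is due to Acharya et al. \cite{A11,A12}. For the two-sample problem they obtained an upper bound of $n^{3/2}$ and a lower bound of $n^{7/6}$, up to logarithms. For testing uniformity, Blanc et al. \cite{BCW} showed that a polylogarithmic overhead is enough. The published optimality theory for independence that we know of is minimax, with alternatives separated from $H_0$ in total variation \cite{Batu,ADK,DK} or in $L_2$ \cite{BKS,KBW}.

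Our main result (Theorem 3) is that, for each fixed $d\geq 4$ and all large $n$,
\begin{equation*}
c\,(n/\log n)^{d/2}\leq N_d(n)\leq n^{d/2}(\log n)^{C}.
\end{equation*}
The upper bound does not follow from the minimax results. Those give $n^{d/2}$ for a table with $n$ categories per variable whose total variation distance from $H_0$ is a \emph{constant}. A tailored test can detect a distance of order $1/n$, and it can use categories with probability as small as $n^{-2}$. We show that neither ability increases the exponent. We also prove that the exponent is $d/2$ for every $d\geq2$ when the tailored tests are robust (Theorem 2), and we find how small $\Delta$ can be on $\D_n$ (Theorem 1). For $d=2,3$ without robustness we do not determine the exponent.

Section 2 treats the unweighted functional $\Delta$. Section 3 gives the lower bound and the result for robust tests. Section 4 constructs the reweighted test and proves its optimality. Section 5 discusses limitations, and the lemmas are proved in the Appendix. Throughout, $d$ is fixed and $n$ is sufficiently large. Positive constants $c,C$ depend only on $d$ unless stated otherwise, and all $o(1)$ terms are uniform in $\pi$.

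\section{Sensitivity of the unweighted distance covariance}
Theorem 1 shows that $\Delta$ responds to every detectable dependence, however many categories there are, but that the response can be very weak.

We will twice use the following device to build valid tests. Split the sample into $\lfloor n/2\rfloor$ pairs, and \emph{swap} a pair by exchanging the first coordinates of its two observations. Swaps do not change the marginal counts. Under $H_0$, swapping any fixed set of pairs does not change the distribution of the sample.

\begin{Thm}
For each $d\geq 2$,
\begin{equation*}
c\,n^{-(d+2)}\leq\inf_{\pi\in\D_n}\Delta(\pi)\leq C\,n^{-(d+2)}(\log n)^d .
\end{equation*}
\end{Thm}
\begin{proof}
Let $\varphi$ detect $\pi\in\D_n$. We change the distribution of the observations from $\pi$ to $\pi^0$, one observation at a time. Fix $n-1$ observations, and let $V_l$ be the set of categories of variable $l$ that they contain. By invariance, $\varphi$ does not distinguish between values $x_l\notin V_l$ of the remaining observation $x$. Since $1\{x_l\notin V_l\}=1-\sum_{i\in V_l}1\{x_l=i\}$, it is a linear combination of the indicators $1\{x_U=i\}$, $i\in\prod_{l\in U}V_l$, with coefficients bounded by $2^d$. By the Cauchy--Schwarz inequality, each step changes $E\varphi$ by at most $4^dn^{d/2}\sqrt{\Delta(\pi)}$. The $n$ steps change it by at least $0.8$, which gives the first inequality.

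For the second, let $\delta=20/n$ and $q=(2\delta)^{1/(d-1)}$. Draw $b\in\{0,1\}^d$ with probability
\begin{equation*}
q^{|b|}(1-q)^{d-|b|}+(-1)^{d-|b|}\delta\geq 0 .
\end{equation*}
Given $b$, draw the variables independently. Variable $l$ is uniform on $k=\lfloor n/(10\log n)\rfloor$ common categories if $b_l=0$, and on $n^3$ rare categories if $b_l=1$. Any $d-1$ variables are independent, so $\Delta(\pi)=\delta^2(k^{-1}+n^{-3})^d$.

Call an observation isolated if each of its $d$ categories occurs once in the sample. Reject $H_0$ if at least four pairs contain an isolated observation and no pair would contain one after being swapped. By swap symmetry, the level is at most $2^{-4}$. Under $\pi$, with probability $1-o(1)$, the categories occurring once are exactly the observed rare ones. A swapped observation consists of rare categories with probability $q^d=o(1/n)$, and an original one with probability $q^d+\delta$. The power therefore tends to $P\{\mathrm{Poisson}(20)\geq4\}>0.9$, and $\pi\in\D_n$.
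\end{proof}

For $d=2$, the U-statistic permutation test is powerful once the sample size exceeds $C/\Delta(\pi)$ \cite{BKS}, so it detects all of $\D_n$ with $Cn^4$ observations. By Theorem 1, a guarantee of the form $C/\Delta(\pi)$ cannot give an exponent below $d+2$.

\section{Optimal sample size against robust tests}
In this section we require the tailored test to withstand gross errors. Let $\D_n(\gamma)$ be the set of $\pi$ for which some valid label-invariant test with $n$ observations satisfies $E_\pi\inf_{x'}\varphi(x')\geq0.9$. Here $x'$ ranges over all samples obtained by replacing at most $\gamma n$ observations. Define $N_d(n,\gamma)$ as before, with $\D_n(\gamma)$ in place of $\D_n$. Clearly $N_d(n,\gamma)\leq N_d(n)$.

Let $k$ be the largest even integer not exceeding $n/\{512\,d\log(n+1)\}$. Cut $\{1,\dots,k\}^d$ into $(k/2)^d$ cubes of side 2. In each cube select either the cells with even coordinate sum or those with odd coordinate sum, and let $S$ be the set of selected cells. Lemma 1 says that a test which knows $S$ can recognize it without knowing the labels (see A.1 for the proof).

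\begin{Lem}
For every such $S$, the uniform distribution $\pi_S$ on $S$ belongs to $\D_n(1/20)$.
\end{Lem}

\begin{Thm}
For each $d\geq2$ and each fixed $0<\gamma\leq1/20$,
\begin{equation*}
c\,(n/\log n)^{d/2}\leq N_d(n,\gamma)\leq C_{d,\gamma}\,n^{d/2}.
\end{equation*}
\end{Thm}
\begin{proof}
For the lower bound we use Paninski's mixture calculation \cite{Paninski}. Make the $H=(k/2)^d$ choices that define $S$ independently and uniformly. Let $\chi^2$ be the divergence of the resulting mixture of $N$-samples from an $N$-sample of the uniform distribution on $\{1,\dots,k\}^d$. With independent random signs $s_1,\dots,s_H$,
\begin{equation*}
1+\chi^2=E\Big(1+\frac1H\sum_{j}s_j\Big)^N\leq\{\cosh(N/H)\}^H\leq e^{N^2/(2H)}.
\end{equation*}
A valid test with power $0.9$ at every $\pi_S$ forces $\chi^2\geq4(0.8)^2$, and hence $N\geq\sqrt H$. Lemma 1 gives the lower bound.

For the upper bound, draw $n'=\lceil800dn/\gamma\rceil$ observations. In each variable, pool the unobserved categories into one. Let $W$ be the sum of the squared probabilities of all categories that were pooled. Since $p(1-p)^{n'}\leq1/n'$, we have $EW\leq d/n'$, so $W\leq\gamma/(8n)$ with probability at least $0.99$. Assume this, let $\pi\in\D_n(\gamma)$, and let $\beta$ be the total variation distance between the pooled versions of $\pi$ and $\pi^0$.

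Couple $n$-samples from $\pi$ and $\pi^0$ so that their pooled versions differ at each position with probability $\beta$. Call a position bad if they differ there, or if in either sample it contains a repeated category that was pooled. The expected number of bad positions is at most $\beta n+2n^2W$. After renaming categories, the two samples agree at all other positions. If $\beta\leq\gamma/4$, Markov's inequality gives $E_\pi\inf_{x'}\varphi(x')\leq0.1+0.5$, a contradiction.

Thus $\beta>\gamma/4$. By the triangle inequality, the pooled table is at distance at least $\beta/(d+1)$ from every product distribution. By \cite{ADK}, independence in a $k_1\times\dots\times k_d$ table can be tested against total variation distance $a$, with errors at most $0.05$, from $O\{((\prod_lk_l)^{1/2}+\sum_lk_l)/a^2\}$ observations. We apply this test to fresh pooled observations, with $k_l\leq n'+1$.
\end{proof}

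\section{Optimal sample size against arbitrary tests}
In Theorem 2, robustness made the rare categories irrelevant and forced a constant distance from $H_0$. Both conclusions fail on $\D_n$, and a different argument is needed. In this section $d\geq4$ and
\begin{equation*}
K=\lceil\log^2n\rceil,\qquad r=n^{1/3},\qquad t=\frac1{Kn^2},\qquad \epsilon=K^{-c_0},\qquad R=\frac{n^{d/2-1}}{\epsilon}\geq\frac n\epsilon,
\end{equation*}
where $c_0\geq3$ is a large constant depending on $d$. We write $x\lesssim y$ if $x\leq K^Cy$ for a constant $C$ that \emph{does not depend on} $c_0$. A quantity that is $\lesssim\sqrt\epsilon$ is therefore $o(1)$ once $c_0$ is large. Categories of different variables are regarded as distinct objects.

\subsection{The reweighted test}
One run of the test has four steps, and all samples drawn are independent. Grouping categories by their marginal probabilities goes back to \cite{Batu}, and the estimator in Step 4 is that of \cite{CDVV}.

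\medskip\noindent\textbf{Step 1 (pooling).} Draw a pilot sample of size $\lceil nR\rceil$. In each variable, pool the categories with relative frequency below $t$ into one category $*$. In all later observations, also replace each coordinate by $*$ independently with probability $t$. Let $\widetilde\pi$ be the resulting distribution, $p_i$ its marginal probabilities, and $\widetilde\pi^0$ their product.

\medskip\noindent\textbf{Step 2 (weights).} Estimate $p_i$ by the relative frequency $\widehat p_i$ in a second pilot sample of the same size. Stop and accept if some $\widehat p_i=0$. The \emph{level} $\lambda_i$ of category $i$ is the integer power of 2 in $[2n\widehat p_i,4n\widehat p_i)$. Put $\theta_i=n\widehat p_i/\lambda_i\in(1/4,1/2]$. For a cell $x=(x_1,\dots,x_d)$ define
\begin{equation*}
m(x)=\frac{2n\,\widetilde\pi(x)}{\theta_{x_1}\cdots\theta_{x_d}},\qquad m^0(x)=\frac{2n\,\widetilde\pi^0(x)}{\theta_{x_1}\cdots\theta_{x_d}},\qquad\kappa=m-m^0 .
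\end{equation*}

\noindent\textbf{Step 3 (classes).} Let $h_i=\lceil\sqrt{\lambda_i}\rceil$. Independently for each $i$, draw $M_i$ from the binomial distribution $\mathrm{Bin}(2Kh_i^2,\theta_i)$ conditioned on being a multiple of $h_i$. Categories of one variable with the same $(\lambda_i,M_i)$ form a \emph{class}, except that $*$ is a class by itself. Classes $A$ of one variable with the same level and the same $\lfloor\log_2|A|\rfloor$ form a \emph{stratum}. If a stratum has fewer than $r$ categories, we break its classes into singletons.

\medskip\noindent\textbf{Step 4 (statistics).} A \emph{panel} is a product of $d$ strata, one for each variable. Suppose its $l$th stratum has $I_l$ categories and level $\lambda^{(l)}$, and put $w=2n\prod_l(I_l\lambda^{(l)}/n)$. For $U\subset\{1,\dots,d\}$, a \emph{$U$-block} of the panel is a product set whose $l$th factor is a single category if $l\in U$, and a class if $l\notin U$. Let $H_U$ be the number of $U$-blocks $B$. Writing $\kappa(B)=\sum_{x\in B}\kappa(x)$, define
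\begin{equation*}
\Delta_U=\sum_B\kappa(B)^2,\qquad\tau_U=\frac{w}{R\sqrt{H_U}}+\frac1{R^2}.
\end{equation*}
Thus $\Delta_U$ is a weighted squared distance covariance of the panel, with the variables outside $U$ collapsed to classes.

Generate tables $Z$ and $Z^0$ of independent Poisson counts with means $Rm$ and $Rm^0$. To obtain $Z$, draw a Poisson number of observations with mean $2\cdot4^dnR$, and keep an observation $x$ with probability $4^{-d}/\prod_l\theta_{x_l}$. To obtain $Z^0$, do the same with vectors whose $d$ coordinates come from $d$ different observations. The run rejects if, for some panel and some $U$,
\begin{equation*}
\widetilde\Delta_U=\frac1{R^2}\sum_B\Big[\{Z(B)-Z^0(B)\}^2-Z(B)-Z^0(B)\Big]>K^d\tau_U .
\end{equation*}

The final test performs two independent runs and rejects if either run does. It is label-invariant. It accepts if more than $CnR$ observations are requested, which has probability $o(1)$.

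\subsection{Theoretical results}
We call the pilot samples \emph{good} if each category that was pooled had probability at most $2t$ and, for every category $i$ of $\widetilde\pi$,
\begin{equation}\label{good}
p_i\geq t/4,\qquad|\widehat p_i-p_i|\leq\sqrt{Kp_i/(nR)}\leq p_i/2 .
\end{equation}
For good pilots, the following facts hold for every value of $M=(M_i)$.
\begin{itemize}
\item[(F1)] There are $O(K^d)$ panels, since each variable has $O(\log n)$ levels and at most $4/t$ categories.
\item[(F2)] Each stratum has $\lesssim r$ classes. Indeed, $\sum_i\lambda_i\leq4n$ in each variable, so level $\lambda$ has at most $4n/\lambda$ categories, while $M_i$ takes at most $2Kh_i+1$ values. A stratum with a class of size two or more has at least $r$ categories.
\item[(F3)] In each panel $w=O(n)$, and $m^0(B)$ is within a constant factor of $w/H_U$ for each $U$-block $B$. This holds because $p_i/\theta_i=(\lambda_i/n)(p_i/\widehat p_i)$ and class sizes in a stratum differ by a factor of at most 2.
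\end{itemize}
We call the table \emph{quiet} if $\Delta_U\leq2K^d\tau_U$ for all panels and all $U$. Lemma 2 describes one run of the test (see A.2).

\begin{Lem}
The pilots are good with probability $1-o(1)$. Given good pilots and $M$, a run rejects with probability $o(1)$ under $H_0$, and with probability $1-o(1)$ if the table is not quiet.
\end{Lem}

It remains to show that a table in $\D_n$ is unlikely to be quiet. Call a function $F$ of a table of counts \emph{class-invariant} if it is unchanged by permutations of categories within classes. Let $E_m$ denote expectation for independent Poisson counts with means $m$. Lemma 3 converts any tailored test into a class-invariant function (see A.3). It reflects the fact that $n$ observations resolve only about $n^{1/3}$ different marginal probabilities, which is also the source of the exponent $7/6$ in \cite{A12}.

\begin{Lem}
Let $\pi\in\D_n$ and fix good pilots. For each $M$ there is a class-invariant function $F_M$ with values in $[0,1]$ such that the mean of $E_mF_M-E_{m^0}F_M$ over $M$ is at least $0.8-o(1)$.
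\end{Lem}

Let $P_l$ be the operator that averages an array over the classes of variable $l$. An array $f$ has \emph{type} $U$ if $P_lf=0$ for $l\in U$ and $P_lf=f$ for $l\notin U$. For such an array put
\begin{equation*}
\rho_f(x_U)=\sum_{x_{U^c}}|f(x)| .
\end{equation*}
Lemma 4 is the main step (see A.4). It gives conditions under which a perturbation is invisible to all class-invariant functions, even if it moves nearly $n$ observations.

\begin{Lem}
Let $\nu$ be a positive array of type $\emptyset$, and suppose that
\begin{equation*}
m'=\nu+\sum_{l=0}^dg_l+\sum_{j=1}^Jf_j
\end{equation*}
is nonnegative, where $J\lesssim1$. Assume the following.
\begin{itemize}
\item[(a)] The array $g_0$ has type $\emptyset$, $g_l$ has type $\{l\}$ for $l\geq1$, and $\sum_xg_l(x)^2/\nu(x)\lesssim\epsilon$ for all $l$.
\item[(b)] Each $f=f_j$ has a nonempty type $U$, and $\|\rho_f\|_2^2\,(1+\|f\|_1)^{\max(|U|-2,0)}\lesssim\epsilon$.
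\end{itemize}
If $c_0$ is large enough, then $E_{m'}F-E_\nu F=o(1)$, uniformly over class-invariant $F$ with values in $[0,1]$.
\end{Lem}

\begin{Thm}
For each $d\geq4$, the test of Section 4.1 is valid and has power at least $0.9$ at every $\pi\in\D_n$. Consequently,
\begin{equation*}
c\,(n/\log n)^{d/2}\leq N_d(n)\leq n^{d/2}(\log n)^C .
\end{equation*}
\end{Thm}
\begin{proof}
The lower bound follows from Theorem 2, and validity follows from Lemma 2. Fix good pilots and let $\nu=P_1\cdots P_d\,m^0$. We claim that if the table is quiet, then
\begin{equation}\label{claim}
E_mF-E_\nu F=o(1)\quad\text{for all class-invariant $F$ with values in $[0,1]$.}
\end{equation}
The claim also applies with $m^0$ in place of $m$, which is the case $\kappa=0$. So $E_mF_M-E_{m^0}F_M=o(1)$ whenever the table is quiet. By Lemma 3, a table in $\D_n$ is not quiet with probability at least $0.8-o(1)$. By Lemma 2, the two runs then give power at least $0.96-o(1)$, using $O(nR)$ observations.

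We prove \eqref{claim} by checking the conditions of Lemma 4 in each panel. Write $u=|U|$, and let $D$ be the number of tuples of classes for the variables outside $U$. By (F2), $D\lesssim r^{d-u}$. In particular, $H_\emptyset\lesssim n^{d/3}\leq n^{d-2}=\epsilon^2R^2$.

\emph{Panels with $w<\epsilon$.} The total of $\kappa$ over such a panel is at most $(H_\emptyset\Delta_\emptyset)^{1/2}\lesssim\epsilon$ in absolute value. Hence both $m$ and $\nu$ have mass $\lesssim\epsilon$ there. Let $m'\geq0$ equal $\nu$ on these panels and $m$ elsewhere. By (F1), $E_mF-E_{m'}F=o(1)$.

In each remaining panel, define
\begin{equation*}
\kappa_U=\prod_{l\in U}(1-P_l)\prod_{l\notin U}P_l\,\kappa ,
\end{equation*}
extended by zero outside the panel, and define $m^0_U$ from $m^0$ in the same way. These arrays have type $U$, and on the panel
\begin{equation*}
m'=\nu+\sum_{U\neq\emptyset}m^0_U+\sum_U\kappa_U .
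\end{equation*}
Each of them has $\ell_1$ norm $O(n)$.

\emph{The terms $m_U^0$.} The array $m^0$ is $2n$ times a tensor product of vectors $v$ with entries $v_i=p_i/\theta_i$. We have $\|v\|_1\leq4$ and $|v_i-\lambda_i/n|\leq4|p_i-\widehat p_i|$. Since $\lambda_i$ is constant on classes, \eqref{good} gives $\|(1-P_l)v\|_2^2\leq16K/(nR)$. For $f=m_U^0$ with $u\geq1$, it follows that $\|\rho_f\|_2^2\lesssim n^2(nR)^{-u}\leq\epsilon\,n^{2-2u}$. Hence (b) holds.

\emph{General bounds for $\kappa_U$.} The block sums of $\kappa_U$ are an orthogonal projection of those of $\kappa$, and $\kappa_U$ is constant on $U$-blocks. By the Cauchy--Schwarz inequality and (F3),
\begin{equation}\label{basic}
\|\rho_{\kappa_U}\|_2^2\leq D\Delta_U,\qquad\|\kappa_U\|_1^2\leq H_U\Delta_U,\qquad\sum_x\frac{\kappa_U(x)^2}{\nu(x)}\lesssim\frac{H_U\Delta_U}{w}\lesssim\frac{\sqrt{H_U}}R+\frac{H_U}{wR^2}.
\end{equation}

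\emph{The terms with $u\leq1$.} If $u=0$, or if $u=1$ and $H_U\leq n^{d-2}$, the last expression in \eqref{basic} is $\lesssim\epsilon$, because $w\geq\epsilon$. Summing these terms over panels, separately for each type, gives arrays $g_0,\dots,g_d$ that satisfy (a). If $u=1$ and $H_U>n^{d-2}$, then $\Delta_U\lesssim\epsilon\,n^{3-d}$ and
\begin{equation*}
D\Delta_U\lesssim\epsilon\,n^{(d-1)/3+3-d}=\epsilon\,n^{-2(d-4)/3}\leq\epsilon .
\end{equation*}
Hence (b) holds.

\emph{The terms with $u\geq2$.} If $\kappa_U\neq0$, each stratum indexed by $U$ has a class of size two or more. So $H_U\geq r^uD$ by (F2). We use the relations
\begin{equation}\label{rel}
Dn^{u-2}/R^2\lesssim\epsilon^2,\qquad n/R=\epsilon\,r^{-3(d-4)/2}.
\end{equation}
If $\sqrt{H_U}\geq nR$, then $\Delta_U\lesssim R^{-2}$, and (b) follows from the first relation. Otherwise $\Delta_U\lesssim n/(R\sqrt{H_U})$, which gives
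\begin{equation}\label{two}
D\Delta_U\lesssim\frac nR\,r^{(d-2u)/2}\leq\epsilon,\qquad D\Delta_U\|\kappa_U\|_1^2\leq DH_U\Delta_U^2\lesssim D\Big(\frac nR\Big)^2 .
\end{equation}
The first bound proves (b) for $u=2$. For $u\geq3$, it leaves only $D\Delta_U\|\kappa_U\|_1^{u-2}$ to be bounded. For $u\geq4$, the second bound shows that this quantity is $\lesssim Dn^{u-2}/R^2\lesssim\epsilon^2$. For $u=3$, we multiply the two bounds in \eqref{two} and use \eqref{rel}:
\begin{equation*}
(D\Delta_U\|\kappa_U\|_1)^2\lesssim(n/R)^3\,r^{(d-6)/2+d-3}=\epsilon^3r^{-3(d-4)}\leq\epsilon^3 .
\end{equation*}
Every term therefore satisfies (a) or (b), and there are $\lesssim1$ terms. Lemma 4 gives \eqref{claim}.
\end{proof}

\section{Discussion and conclusions}
For four or more nominal variables, matching every label-invariant test raises the sample size from $n$ to $n^{d/2}$, up to logarithmic factors. This cost is already incurred on tables with uniform margins and against robust competitors. Unequal margins, rare categories and weak dependence do not increase the exponent. In particular, no single polynomial overhead works for all $d$. Although the competitors may search exhaustively over labellings, quadratic statistics of distance covariance type are enough to attain the optimal exponent.

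Theorem 3 also gives a screening result. Consider $L$ groups of $d\geq4$ variables, each of which is either mutually independent or has its distribution in $\D_n$. Take a majority vote over $O\{\log(L/\alpha)\}$ independent repetitions of the test. By Hoeffding's inequality, this identifies the dependent groups exactly with probability at least $1-\alpha$. In contrast to the conditions for pairwise screening in \cite{Zhang2024}, no bound on the number of categories or fixed lower bound on the covariances is needed.

There are two limitations. First, appending constant variables shows that $N_2(n)$ and $N_3(n)$ are at most $n^2(\log n)^C$, which does not match our lower bounds. We expect the exponent $3/2$ for $d=3$, but have not proved it. Second, we have not optimized the power of $\log n$, and the test is not meant for small samples in its present form.

\section*{Appendix}
\subsection*{A.1. Proof of Lemma 1}
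The test scans over labellings, as is customary in planted subgraph detection (see \cite{EH}). A labelling assigns distinct numbers from $\{1,\dots,k\}$ to at most $k$ of the observed categories of each variable. There are at most $(n+1)^{dk}\leq e^{n/512}$ labellings. An observation is a hit if all its categories are labelled and the resulting cell lies in $S$. The score of a pair is its number of hits minus its number of hits after a swap. We reject if the total score is at least $n/8$ for some labelling. This test is label-invariant.

Under $H_0$, condition on the sample up to swaps. The set of labellings is then fixed. For each labelling, the scores are independent, symmetric and bounded by 2. By Hoeffding's inequality, the level is at most $e^{n/512}e^{-n/256}=o(1)$.

Under $\pi_S$, use the true labelling. Both observations of a pair are hits. Any $d-1$ variables are jointly uniform, so a swapped observation is uniform on $\{1,\dots,k\}^d$ and is a hit with probability $1/2$. Each score has mean 1, and the total is at least $0.4n$ with probability $1-o(1)$. Replacing $n/20$ observations lowers the total by at most $0.2n$, so the test still rejects. \qed

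\subsection*{A.2. Proof of Lemma 2}
We have $nRt\geq1/(\epsilon K)\geq K^2$. In each variable, at most $1/(2t)$ categories have probability above $2t$. Those with probability below $t/2$ can be grouped into at most $4/t+1$ sets, each of probability at most $t/2$. By Chernoff bounds, with probability $1-o(1)$, none of the former and all of the latter are pooled. Then $p_i\geq t/4$ for all $i$, including $*$. Bernstein's inequality shows that the bound on $|\widehat p_i-p_i|$ in \eqref{good} fails with probability at most $2e^{-K/3}$ for each $i$. A union bound proves the first assertion.

For independent Poisson variables $V,V'$ with means $a,b$, the variable $(V-V')^2-V-V'$ has mean $(a-b)^2$ and variance $4(a-b)^2(a+b)+2(a+b)^2$. Hence $E\widetilde\Delta_U=\Delta_U$ and
\begin{equation*}
\mathrm{Var}\,\widetilde\Delta_U\leq4\Delta_Uy+2y^2,\qquad y=\frac1R\Big[\sum_B\{m(B)+m^0(B)\}^2\Big]^{1/2}\leq C\tau_U+\sqrt{\Delta_U\tau_U},
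\end{equation*}
where we used (F3) and $m+m^0=2m^0+\kappa$. Under $H_0$ we have $\Delta_U=0$. By Chebyshev's inequality, each statistic then exceeds its threshold with probability $O(K^{-2d})$, and (F1) bounds the total by $O(K^{-d})$. If $\Delta_U>2K^d\tau_U$, then $\mathrm{Var}\,\widetilde\Delta_U=o(\Delta_U^2)$, and the run rejects with probability $1-o(1)$. \qed

\subsection*{A.3. Proof of Lemma 3}
Let $\varphi$ be a valid label-invariant test that detects $\pi$. Given a pooled table of counts, select $n$ of its observations in random order, give each occurrence of $*$ its own new label, and apply $\varphi$. Let $\psi$ be the expected result, with $\psi=0$ if there are fewer than $n$ observations. Then $\psi$ is invariant under permutations of categories that fix $*$.

In an $n$-sample from $\pi$ or $\pi^0$, a category that was pooled is repeated with probability at most $2dn^2t=o(1)$. The random replacement in Step 1 acts with probability at most $dnt$. Therefore
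\begin{equation}\label{gap}
E_{2n\widetilde\pi}\psi-E_{2n\widetilde\pi^0}\psi\geq0.8-o(1).
\end{equation}

Given $M$ and a table of counts, form for each category $i$ a uniformly shuffled list of $M_i$ ones and $2Kh_i^2-M_i$ zeros. Hand its first entries to the observations in category $i$, and keep the observations that receive $d$ ones. Let $F_M$ be the expected value of $\psi$ on the table that is kept. Put $F_M=0$ if some category $i$ has more than $Kh_i^2$ observations. Since $(h_i,M_i)$ is constant on classes, $F_M$ is class-invariant. Under $m$ or $m^0$, the count of category $i$ is Poisson with mean $O(h_i^2)$. It exceeds $Kh_i^2$ with probability at most $e^{-K}$, so the exceptional case has probability $o(1)$.

After averaging over $M_i$, the list is an i.i.d. Bernoulli$(\theta_i)$ sequence conditioned on its sum being a multiple of $h=h_i$. For the unconditioned sequence, consider the sum of the second half modulo $h$. Its Fourier coefficient at $1\leq j<h$ has modulus at most
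\begin{equation*}
\exp\{-2\theta_i(1-\theta_i)Kh^2\sin^2(\pi j/h)\}\leq e^{-K}.
\end{equation*}
Each residue thus has probability $\{1+O(he^{-K})\}/h$. So the conditioning changes the distribution of the first half by $O(he^{-K})$ in total variation. There are at most $4d/t$ categories, and the sum of these errors is $o(1)$.

Up to an error $o(1)$, each observation $x$ is therefore kept independently with probability $\prod_l\theta_{x_l}$. This turns the means $m$ and $m^0$, which do not depend on $M$, into $2n\widetilde\pi$ and $2n\widetilde\pi^0$. The lemma follows from \eqref{gap}. \qed

\subsection*{A.4. Proof of Lemma 4}
We expand the Poisson distribution and show that only those terms survive in which no category is used exactly once. For a single variable, related cancellations underlie moment matching for symmetric tests \cite{Valiant} and the analysis of permutation mixtures \cite{HN}.

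Regard a real array $f$ as a signed measure on tables with one observation, and define the signed measure
\begin{equation*}
\Poi(f)=e^{-\sum_xf(x)}\sum_{k\geq0}f^{*k}/k! ,
\end{equation*}
where $*$ now denotes convolution. For $f\geq0$ this is the law of independent Poisson counts. In general, $\Poi(f)*\Poi(f')=\Poi(f+f')$. We write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure, which is submultiplicative under convolution.

\medskip\noindent\emph{Step 1: truncation.} Put $a_j=\|f_j\|_1$, $\bar k_j=\lceil K(1+a_j)\rceil$ and $Q_j=\sum_{k\leq\bar k_j}f_j^{*k}/k!$. The entries of $f_j$ sum to zero. So $Q_j*\Poi(-f_j)$ differs from the unit mass at the empty table by at most
\begin{equation*}
e^{a_j}\sum_{k>\bar k_j}a_j^k/k!\leq\exp(a_j+ea_j-\bar k_j)\leq e^{-K}
\end{equation*}
in norm. Convolving these $J$ measures with the probability measure $\Poi(m')$, we get
\begin{equation}\label{trunc}
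\|Q-\Poi(m')\|=o(1),\qquad\text{where}\quad Q=\Poi\Big(\nu+\sum_{l=0}^dg_l\Big)*Q_1*\dots*Q_J .
\end{equation}

\noindent\emph{Step 2: the arrays $g_l$.} Put $\nu'=\nu/(d+1)$. The first factor of $Q$ is the convolution of the measures $\Poi(\nu'+g_l)$, $0\leq l\leq d$. For any real array $g$, the density of $\Poi(\nu'+g)$ with respect to $\Poi(\nu')$ at a table $z$ is $\prod_xe^{-g(x)}\{1+g(x)/\nu'(x)\}^{z(x)}$. Its second moment is $e^\sigma$, where $\sigma=\sum_xg(x)^2/\nu'(x)$. The density can be written as
\begin{equation}\label{dens}
1+L+L',\qquad L=\sum_xg(x)\Big\{\frac{z(x)}{\nu'(x)}-1\Big\},\qquad EL^2=\sigma,\qquad EL'^2=e^\sigma-1-\sigma .
\end{equation}
In particular, (a) gives $\|\Poi(\nu'+g_0)-\Poi(\nu')\|=o(1)$.

For $l\geq1$, the measure $\Poi(\nu'+g_l)$ is a convolution of factors $\mu_i$, one for each slice $\{x_l=i\}$. We view $\mu_i$ as a measure on tables in the other $d-1$ variables. It is invariant under permutations within their classes. Let $\sigma_i$ be the value of $\sigma$ on the slice, so that $\sum_i\sigma_i\lesssim\epsilon$.

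For a class $A$, let $\bar\mu_A$ and $\bar\sigma_A$ be the averages of $\mu_i$ and $\sigma_i$ over $i\in A$. Let $\mu_A^0$ be the factor of $\Poi(\nu')$ on any of these slices. Since $P_lg_l=0$, the linear terms $L$ in \eqref{dens} sum to zero over $i\in A$. Also $e^\sigma-1-\sigma\leq\sigma^2$ for $0\leq\sigma\leq1$. Hence
\begin{equation}\label{slice}
\|\bar\mu_A-\mu_A^0\|\leq\bar\sigma_A,\qquad\sum_A\sum_{i\in A}\|\mu_i-\bar\mu_A\|^2\leq\sum_A\sum_{i\in A}(\sqrt{\sigma_i}+\sigma_i+\bar\sigma_A)^2\lesssim\epsilon .
\end{equation}

Let $Q^0$ be the convolution of $\Poi(\nu'+g_0)$ with one factor $\bar\mu_A$ on each slice $i\in A$, for every class $A$ of every variable. By \eqref{slice}, $\|Q^0-\Poi(\nu)\|=o(1)$. Each factor has total mass 1, and hence norm at least 1. The product of all their norms is at most 2.

\medskip\noindent\emph{Step 3: expansion around $Q^0$.} We describe $Q$ through modifications of $Q^0$, which we call marks. There are $J'=J+d$ kinds of marks. A mark of kind $j$ has a position $x_U$, where $U=U_j$ is nonempty, a colour $y$, and a weight $\omega_j(x_U,y)$.
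\begin{itemize}
\item For $j\leq J$, the set $U_j$ is the type of $f_j$. The colour is a tuple of classes for the variables outside $U_j$. The weight is the sum of $f_j$ over the block given by the position and the colour. The mark adds one observation, uniformly distributed on this block.
\item For $j=J+l$, we have $U_j=\{l\}$. The position is a category $i$, in a class $A$ say, and the colour is a table $y$ in the other variables. The weight is $(\mu_i-\bar\mu_A)(y)$. The mark replaces the factor $\bar\mu_A$ on slice $i$ by the law of $y$ after uniformly random permutations within the classes of the other variables.
\end{itemize}
In both cases the weights are \emph{centred}: they sum to zero when one coordinate of the position runs over a class and everything else is fixed. Put $\rho_j(x_U)=\sum_y|\omega_j(x_U,y)|$. For $j\leq J$ this is $\rho_{f_j}$. For $j=J+l$, let $\bar k_j$ be the number of categories of variable $l$. By (b) and \eqref{slice},
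\begin{equation}\label{small}
k^{|U_j|/2-1}\|\rho_j\|_2\lesssim\sqrt\epsilon\qquad\text{for all $j\leq J'$ and $1\leq k\leq\bar k_j$.}
\end{equation}

For a list of marks, let $\Phi$ be the integral of $F$ against the modified measure. Put $\Phi=0$ if two marks would replace the same factor. Then $|\Phi|\leq2$. Expanding each $Q_j$, and each $\mu_i=\bar\mu_A+(\mu_i-\bar\mu_A)$, we obtain the absolutely convergent sum
\begin{equation}\label{expand}
\int F\,dQ=\sum_{k_1,\dots,k_{J'}}\frac1{k_1!\cdots k_{J'}!}\sum_{\text{lists}}\Phi\prod\omega .
\end{equation}
Here $0\leq k_j\leq\bar k_j$, and the inner sum runs over all choices of $k_j$ ordered marks of each kind $j$. The term without marks is $\int F\,dQ^0=E_\nu F+o(1)$.

\medskip\noindent\emph{Step 4: cancellation.} Fix $k_1,\dots,k_{J'}$. Call each coordinate of each position a \emph{slot}, so that there are at most $d\sum_jk_j$ slots, each holding a category. Because $F$ is class-invariant, $\Phi$ is unchanged when the same permutation within classes is applied to all positions. Given the colours, $\Phi$ therefore depends only on the \emph{pattern}, which records the class held by each slot and which slots hold the same category.

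Add infinitely many artificial categories to each class. Extend $\Phi$ to them as the same function of the pattern, with value zero on patterns that real categories cannot realize. For a slot $s$, let $T_s\Phi$ be the value of $\Phi$ after the category in $s$ is replaced by an artificial category of the same class, reserved for $s$. The operators $T_s$ commute.

Any term containing $T_s$ depends on the category in $s$ only through its class. Its sum against the centred weights is zero. We may therefore replace $\Phi$ in \eqref{expand} by $\prod_s(1-T_s)\Phi$, whose absolute value is at most $2\cdot2^{d\sum_jk_j}$.

Now suppose that slot $s$ holds a category that no other slot holds. Then $T_s$ does not change the pattern, whichever other slots have been replaced, and the product vanishes. So the inner sum in \eqref{expand} is bounded in absolute value by
\begin{equation}\label{twice}
2\cdot2^{d\sum_jk_j}\ {\sum}'\prod\rho ,
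\end{equation}
where $\sum'$ runs over the lists of positions in which each category that appears does so at least twice.

\medskip\noindent\emph{Step 5: summation.} Attach to the categories independent variables $\xi_i$, equal to $2$ with probability $1/3$ and to $-1$ with probability $2/3$. Then $E\xi_i=0$ and $E\xi_i^k\geq1$ for $k\geq2$. Define
\begin{equation*}
Y_j=\sum_{x_{U_j}}\rho_j(x_{U_j})\prod_{l\in U_j}\xi_{x_l}.
\end{equation*}
Expanding the product below and then applying H\"older's inequality, we find
\begin{equation*}
{\sum}'\prod\rho\leq E\prod_jY_j^{k_j}\leq\prod_{j:\,k_j\geq1}\|Y_j\|_{L^{J'k_j}}^{k_j}.
\end{equation*}
For $q\geq2$, Hoeffding's inequality gives $\|\sum_ia_i\xi_i\|_{L^q}^2\leq Cq\sum_ia_i^2$. If the $W_i$ are jointly independent of these $\xi_i$, conditioning and Minkowski's inequality give $\|\sum_i\xi_iW_i\|_{L^q}^2\leq Cq\sum_i\|W_i\|_{L^q}^2$. Applying this once for each variable in $U_j$ yields
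\begin{equation*}
\|Y_j\|_{L^q}\leq(Cq)^{|U_j|/2}\|\rho_j\|_2 .
\end{equation*}
We now use $k!\geq(k/e)^k$, $J'\lesssim1$ and \eqref{small}. They show that there is $\delta\lesssim\sqrt\epsilon$ such that
\begin{equation*}
\frac{2^{dk}}{k!}\|Y_j\|_{L^{J'k}}^k\leq\Big\{2^de\,(CJ')^{|U_j|/2}k^{|U_j|/2-1}\|\rho_j\|_2\Big\}^k\leq\delta^k\qquad(1\leq k\leq\bar k_j).
\end{equation*}
By \eqref{twice}, the terms of \eqref{expand} with at least one mark contribute at most $2\{(1-\delta)^{-J'}-1\}$. This is $o(1)$ when $c_0$ is large. Together with \eqref{trunc}, we conclude that $E_{m'}F=E_\nu F+o(1)$. \qed

\end{document}
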